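\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mo}{\mathrm{M}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}

\title[Semidefinite programming and MOLP]{A short proof that semidefinite
programming solves Multiobjective Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Blanco, Puerto and Ben-Ali states that all Pareto-optimal extreme
points of a MultiObjective Linear Program (MOLP) can be obtained from explicit
SemiDefinite Programs (SDP). Their proof discretizes the primal variables, the
dual variables and the weights, and then invokes finite convergence of moment
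relaxations on finite sets. We give a proof that needs neither the
discretization of the dual variables and weights nor any convergence theorem.
It uses linear programming duality, Cramer's rule and one identity for Lagrange
polynomials, and it gives an explicit relaxation order that does not depend on
the objectives. We also correct two errors in the original formulation.
\end{abstract}

\maketitle

\section{Introduction}

A linear program can be solved by pivoting along the boundary of its feasible
region or by following a path through the interior. When there are several
objectives, the answer sought is the whole set of Pareto-optimal solutions. The
classical algorithms for this task either pivot (Yu and Zeleny \cite{YZ};
Ehrgott, Puerto and Rodr\'iguez-Ch\'ia \cite{EPR}) or refine a polyhedral
approximation in objective space (Benson \cite{Benson}; Ehrgott, L\"ohne and
Shao \cite{ELS}).

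Blanco, Puerto and Ben-Ali \cite{BPB} brought this task within reach of interior
point methods. Their main result \cite[Theorem 6]{BPB} says that semidefinite
relaxations of the optimality conditions, of some finite order, yield every
Pareto-optimal extreme point. The proof has two stages. First, an analysis of
bases, reduced costs and determinants confines the primal variables $x$, the
dual variables $u$ and the weights $\lambda$ to a finite grid. Second, the
finite convergence of moment relaxations on finite sets is quoted (Lasserre
\cite[Theorem 6.1]{Lbook}; see also Lasserre, Laurent and Rostalski \cite{LLR}).
The second stage can be made more elementary with results for grids and finite
varieties (Lasserre \cite{Lgrid}; Parrilo \cite{Parrilo}; Laurent
\cite{Laurent}). These also assume that there are finitely many solutions, so
they leave the first stage in place.

Our aim is a direct proof, and its starting point is that finiteness is not
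needed. For fixed $x$ the optimality conditions are affine in $(u,\lambda)$, so
they are preserved by averaging. Hence it is enough to put $x$ on a grid. A
solution of the relaxation assigns a mass to each grid point, and at a point of
positive mass the average of $(u,\lambda)$ certifies Pareto-optimality. This has
two benefits: 1) the analysis of dual bases disappears, along with the bounds and
denominators for $u$ and $\lambda$; 2) exactness of the relaxation is checked in
a few lines, with no Positivstellensatz, flat extension theorem or theory of
zero-dimensional ideals.

The ingredients have known sources. The optimality conditions with positive
weights are due to Isermann \cite{Isermann}. Multiplying constraints by Lagrange
polynomials in the discrete variables, while the other variables stay
continuous, is the reformulation-linearization technique of Adams and Sherali
\cite{AS}, which extends their work on mixed 0-1 programs \cite{SA}. That is the
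closest earlier argument, and Lemma \ref{l:grid}(a) adapts it to moment
matrices. The use of solutions of maximum rank comes from \cite{LLR}, and the
extraction of points as eigenvalues from Henrion and Lasserre \cite{HL}. What we
add is the observation that these ideas give the theorem of \cite{BPB} without
either of its two heavy steps. We prove all that we use from them.

The statement itself needs a correction. As printed in \cite{BPB}, the programs
can be infeasible although Pareto-optimal points exist, and they can return
dominated points. We show this by examples and repair both defects. We then
prove the theorem for our lighter program and also for the repaired original
one, with all its grids. Our comments and theorem numbers refer to the preprint
\cite{BPB}. We have not compared them with the journal version \cite{BPBj},
which as we recall already uses a single program, and we claim no novelty for
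that feature.

Section \ref{s:molp} sets up the problem and proves the optimality conditions.
Section \ref{s:sys} writes them as a polynomial system and compares it with the
systems of \cite{BPB}. Section \ref{s:sdp} contains the main theorem, its
algorithmic consequences and an example, and Section \ref{s:con} concludes. The
proof for the lighter program consists of Lemma \ref{l:opt}, Theorem \ref{t:sys}
and Lemma \ref{l:grid}.

\section{Multiobjective linear programs}\label{s:molp}

Given $C\in\R^{k\times n}$, $A\in\Z^{m\times n}$ and $b\in\Z^m$, we consider
\begin{equation}\label{molp}\tag{MOLP}
v\text{-}\min\; Cx \qquad \text{s.t.}\quad
x\in P:=\{x\in\R^n: Ax\ge b,\ x\ge0\}.
\end{equation}
As in \cite{BPB}, $P$ is a nonempty polytope and we know integers $ub_j$ with
$x_j\le ub_j$ on $P$. Integrality of the data is implicit in \cite{BPB}, where
least common multiples of determinants are taken. Inequalities between vectors
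are componentwise, and $\one$ is the vector of ones.

\begin{defi}
A point $x\in P$ is \emph{Pareto-optimal} if no $x'\in P$ satisfies
$Cx'\le Cx$ and $Cx'\ne Cx$. If it is also a vertex of $P$, it is a
\emph{Pareto-optimal extreme point}.
\end{defi}

We use the duality theorem in the following form (see \cite{Schrijver}). If
$x^*$ is optimal for a linear program $\min\{c^tx: A'x\ge b',\ x\ge0\}$, then
some $u\ge0$ satisfies $(A')^tu\le c$ and $u^tb'=c^tx^*$. Put
\[
Q:=\{(u,\lambda)\in\R^m\times\R^k:\ C^t\lambda-A^tu\ge0,\ u\ge0,\
\lambda\ge\one\}.
\]

\begin{lem}[Isermann \cite{Isermann}]\label{l:opt}
A point $x\in P$ is Pareto-optimal if and only if some $(u,\lambda)\in Q$
satisfies $u^t(Ax-b)=0$ and $(C^t\lambda-A^tu)^tx=0$.
\end{lem}

\begin{proof}
For $(u,\lambda)\in Q$ and $x'\in P$ we have
\begin{equation}\label{e:gap}
\lambda^tCx'-u^tb=u^t(Ax'-b)+(C^t\lambda-A^tu)^tx',
\end{equation}
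and both terms on the right are nonnegative. If they vanish at $x'=x$, then $x$
minimizes $\lambda^tCx'$ over $P$. As $\lambda\ge\one$, it is Pareto-optimal.

Conversely, a Pareto-optimal $x$ is optimal for
$\min\{\one^tCx': x'\in P,\ -Cx'\ge-Cx\}$. Duality gives $u,\mu\ge0$ with
$A^tu-C^t\mu\le C^t\one$ and $u^tb-\mu^tCx=\one^tCx$. Let $\lambda=\one+\mu$.
Then $(u,\lambda)\in Q$ and the left side of \eqref{e:gap} is zero at $x'=x$, so
both terms on the right are zero.
\end{proof}

\section{A polynomial system for the Pareto-optimal extreme points}\label{s:sys}

Let $M\ge1$ be the least common multiple of the nonzero minors of $A$. We write
the conditions of Lemma \ref{l:opt} for the point $x/M$ and require $x$ to be
integral:
\begin{equation}\label{sys}\tag{Sys}
\begin{aligned}
&u^t(Ax-Mb)=0,\qquad (C^t\lambda-A^tu)^tx=0,\\
&Ax-Mb\ge0,\qquad C^t\lambda-A^tu\ge0,\\
&\textstyle\prod_{\ell=0}^{M\,ub_j}(x_j-\ell)=0,\qquad j=1,\dots,n,\\
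&u\ge0,\qquad \lambda-\one\ge0.
\end{aligned}
\end{equation}

\begin{theo}\label{t:sys}
The projection of the solution set of \eqref{sys} onto $x$ is
\[
E:=\{a\in\Z^n:\ a/M \text{ is Pareto-optimal}\},
\]
and $Mx\in E$ for every Pareto-optimal extreme point $x$.
\end{theo}

\begin{proof}
The first claim is Lemma \ref{l:opt}. The nonzero coordinates of a vertex $x$ of
$P$ solve a linear system whose matrix is a nonsingular square submatrix of $A$
and whose right side is a subvector of $b$. By Cramer's rule, $Mx\in\Z^n$.
\end{proof}

The rest of this section serves only to relate \eqref{sys} to the systems
(Sys-$i$), $i=1,\dots,m$, of \cite{BPB}. For positive integers $K$ and $U$, let
(Sys-$K$) be \eqref{sys} with its last line replaced by
\[
\one^t\lambda-K=0,\qquad \prod_{\ell=0}^{U}(u_s-\ell)=0,\qquad
\prod_{\ell=1}^{K}(\lambda_r-\ell)=0
\]
for $s=1,\dots,m$ and $r=1,\dots,k$. Apart from the choice of the constants
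($K$ is called $M_i$ there), (Sys-$i$) differs from (Sys-$K$) in two ways. Each
of them causes an error, whatever the constants.

\begin{enumerate}
\item In (Sys-$i$), the constant $K$ is substituted for $u_i$ in
$C^t\lambda-A^tu$, and $u_i$ has no grid equation. But the scale of
$(u,\lambda)$ is already fixed by $\one^t\lambda=K$. Take
\begin{equation}\label{e:ex}
C=\begin{pmatrix}-3&0\\0&-3\end{pmatrix},\qquad
A=\begin{pmatrix}-1&-1\end{pmatrix},\qquad b=-1.
\end{equation}
The Pareto-optimal extreme points are $(1,0)$ and $(0,1)$. The only system,
(Sys-$1$), requires $\lambda_1+\lambda_2=K$ and $3\lambda_1,3\lambda_2\le K$.
These linear constraints are inconsistent, so every moment relaxation is
infeasible too.

\item In (Sys-$i$), the value $\lambda_r=0$ is allowed. Take $A=C=-I_2$ and
$b=-\one$. Then $x=(1,0)$, $u=\lambda=(K,0)$ solves (Sys-$1$), although $(1,1)$
dominates $(1,0)$.
\end{enumerate}

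To repair the systems, we keep $u_i$ as a variable, as the solutions listed in
\cite[Example 9]{BPB} in effect do, and we exclude zero weights. Each (Sys-$i$)
then becomes (Sys-$K$).

\begin{cor}\label{c:K}
Let $C$ be integral. Choose $K$ and $U$ so that, for each of the finitely many
vertices $(u,\lambda)$ of the rational polyhedron $Q$, the vector
$K(u,\lambda)/\one^t\lambda$ is integral with entries at most $U$. Then the
projection of the solution set of \textup{(Sys-$K$)} onto $x$ is also $E$.
\end{cor}

\begin{proof}
Every solution of (Sys-$K$) solves \eqref{sys}. For $a\in E$, the pairs
$(u,\lambda)$ that complete $a$ to a solution of \eqref{sys} form a nonempty
face of $Q$. Since $Q$ contains no line, this face contains a vertex.
Multiplying that vertex by $K/\one^t\lambda$ completes $a$ to a solution of
(Sys-$K$).
\end{proof}

\section{From Multiobjective Linear Programming to semidefinite
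programming}\label{s:sdp}

We treat all the systems above at once. Split the variables into discrete ones
$z=(z_1,\dots,z_q)$ and continuous ones $v$, which may be absent. Let
$\Gamma=\Gamma_1\times\dots\times\Gamma_q$, where each $\Gamma_j\subset\R$ is
finite and nonempty, and put
\[
p_j=\prod_{c\in\Gamma_j}(z_j-c),\qquad
\zeta_j=\lceil|\Gamma_j|/2\rceil,\qquad D=\sum_{j=1}^q(|\Gamma_j|-1).
\]
A \emph{grid system} consists of the equations $p_1=\dots=p_q=0$ and finitely
many constraints $h=0$ and $g\ge0$, where each $h$ and $g$ has degree at most
two and is \emph{affine in $v$ for fixed $z$}. We write $S\subseteq\Gamma$ for
the projection of its solution set onto $z$. Thus \eqref{sys} is a grid system
with $z=x$ and $v=(u,\lambda)$, and (Sys-$K$) is one with $z=(x,u,\lambda)$.

Let $\R[z,v]_d$ be the space of polynomials of degree at most $d$. We identify a
sequence of moments of degree at most $2N$ with a linear functional $L$ on
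$\R[z,v]_{2N}$. The \emph{localizing matrix} $\Mo_d(g,L)$ is the matrix, in the
monomial basis, of the bilinear form $(f,f')\mapsto L(gff')$ on $\R[z,v]_d$. The
\emph{moment matrix} is $\Mo_d(L)=\Mo_d(1,L)$. The relaxation of order $N$,
formed just as in \cite{BPB}, is the semidefinite feasibility problem
\begin{equation}\label{sdp}\tag{SDP-$N$}
\begin{aligned}
&L(1)=1,\qquad \Mo_N(L)\succeq0,\\
&\Mo_{N-1}(h,L)=0 &&\text{for each constraint } h=0,\\
&\Mo_{N-1}(g,L)\succeq0 &&\text{for each constraint } g\ge0,\\
&\Mo_{N-\zeta_j}(p_j,L)=0 &&\text{for } j=1,\dots,q.
\end{aligned}
\end{equation}
Evaluation at any solution of the grid system is feasible for \eqref{sdp}. A
feasible $L$ has \emph{maximum rank} if no feasible point has a moment matrix
$\Mo_N$ of larger rank. Finally, the Lagrange polynomial of $a\in\Gamma$ is
\[
e_a(z)=\prod_{j=1}^q\ \prod_{c\in\Gamma_j\setminus\{a_j\}}\frac{z_j-c}{a_j-c}.
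\]
It has degree $D$, it satisfies $e_a(a)=1$, and $p_j$ divides $(z_j-a_j)e_a$.

\begin{lem}\label{l:grid}
Let $N\ge D+2$, let $L$ be feasible for \eqref{sdp}, and let $a\in\Gamma$.
\begin{enumerate}
\item[(a)] We have $L(e_a)\ge0$. If $L(e_a)>0$, then $a\in S$.
\item[(b)] If $L$ has maximum rank and $a\in S$, then $L(e_a)>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The last constraint of \eqref{sdp} says that $L(p_jf)=0$ for
$\deg f\le2N-2\zeta_j$. So $L$ vanishes on the multiples of $p_j$ of degree less
than $2N$. Any polynomial $f$ can be written as $f(a,v)+\sum_j(z_j-a_j)f_j$ with
$\deg f_j<\deg f$. Since $p_j$ divides $(z_j-a_j)e_a$, it follows that
\begin{equation}\label{e:key}
L(f\,e_a)=L\bigl(f(a,v)\,e_a\bigr)\qquad\text{whenever } \deg f+D<2N.
\end{equation}

(a) Taking $f=e_a$ gives $L(e_a)=L(e_a^2)\ge0$. Suppose that $L(e_a)>0$, and
define coordinatewise
\[
v^*=L(v\,e_a)/L(e_a).
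\]
Let $\varphi$ be one of the constraint polynomials $h$ or $g$. Taking
$f=\varphi e_a$ in \eqref{e:key}, and using that $\varphi(a,v)$ is affine in
$v$, we get
\[
L(\varphi\,e_a^2)=L\bigl(\varphi(a,v)\,e_a\bigr)=\varphi(a,v^*)\,L(e_a).
\]
The left side is the value at $e_a$ of the quadratic form
$\Mo_{N-1}(\varphi,L)$. It is zero for an equation and nonnegative for an
inequality. Hence $(a,v^*)$ solves the system.

(b) Let $L'$ be evaluation at a solution $(a,v)$, so that $L'(e_a^2)=1$. The
functional $(L+L')/2$ is feasible. By positive semidefiniteness, the kernel of
its moment matrix is $\ker\Mo_N(L)\cap\ker\Mo_N(L')$, and so maximality gives
$\ker\Mo_N(L)\subseteq\ker\Mo_N(L')$. Therefore $e_a\notin\ker\Mo_N(L)$, that
is, $L(e_a)=L(e_a^2)>0$.
\end{proof}

The main theorem follows.

\begin{theo}\label{t:main}
All Pareto-optimal extreme points of \eqref{molp} are obtained from one
semidefinite program. Precisely, for every
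\[
N\ \ge\ N^*:=2+M\sum_{j=1}^n ub_j,
\]
the relaxation \eqref{sdp} of \eqref{sys} is feasible, and for any solution $L$
of maximum rank the finite set
\[
X=\{a/M:\ a\in\Gamma,\ L(e_a)>0\}
\]
consists of Pareto-optimal points and contains every Pareto-optimal extreme
point.

Under the hypotheses of Corollary \ref{c:K}, the same holds for the repaired
program of \cite{BPB}, the relaxation of \textup{(Sys-$K$)}. In that case $N^*$
is increased by $mU+k(K-1)$, and $X$ is formed from the $x$-components of the
points $a$.
\end{theo}

\begin{proof}
In both cases $N^*=D+2$. A vertex of $P$ minimizing $\one^tCx$ is
Pareto-optimal, so $E\neq\emptyset$. By Theorem \ref{t:sys} (in the second case,
Corollary \ref{c:K}), the $x$-components of the points of $S$ form the set $E$.
In particular the system has a solution, and \eqref{sdp} is feasible. Lemma
\ref{l:grid} gives $\{a: L(e_a)>0\}=S$, so $X=E/M$, and Theorem \ref{t:sys}
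completes the proof.
\end{proof}

As in \cite{BPB}, the output may include Pareto-optimal points that are not
extreme. The extreme ones are the points of $X$ at which $n$ linearly
independent constraints of $P$ are active. For the relaxation of \eqref{sys},
integrality of $A$ and $b$ served only to name a grid containing the vertices.
For real data, take $M=1$ and let each $\Gamma_j$ consist of $0$ and the
positive quotients given by Cramer's rule.

Lemma \ref{l:grid} also applies to (Sys-$i$) exactly as printed, with $v=u_i$.
So the $m$ programs of \cite{BPB} do recover the $x$-components of the solutions
of those systems, and the two errors lie only in the systems.

\begin{cor}
An interior point method yields every Pareto-optimal extreme point of
\eqref{molp}.
\end{cor}

\begin{proof}
If a semidefinite program and its dual have optimal solutions and no duality
gap, the central path of their self-dual embedding yields in the limit an
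optimal solution of maximum rank (de Klerk, Roos and Terlaky \cite{KRT}; see
also \cite[Section 4.4.1]{LLR}). This applies to \eqref{sdp} with objective
zero, because it is feasible and zero is an optimal dual solution. By the
averaging argument of Lemma \ref{l:grid}(b), a solution of maximum total rank
has maximum rank in each block. Now apply Theorem \ref{t:main}.
\end{proof}

The program has $\binom{n+m+k+2N^*}{n+m+k}$ unknowns. For fixed dimensions this
is polynomial in $M$ and the bounds $ub_j$. As in \cite{BPB}, it is not
polynomial in the length of the input.

Theorem \ref{t:main} needs no extraction algorithm, since each $L(e_a)$ is an
explicit linear combination of moments. Still, the rank condition and the
eigenvalue description of \cite[Theorem 8]{BPB} also follow from \eqref{e:key}.
They require maximum rank, because evaluation at one solution is feasible and has
rank one.

\begin{theo}\label{t:eig}
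Let $N\ge2D+2$ and let $L$ be a solution of \eqref{sdp} of maximum rank. For
every $d$ with $D\le d<N-D$, the submatrix of $\Mo_d(L)$ indexed by the
monomials in $z$ has rank $|S|$. Let $H$ be a nonsingular principal submatrix of
it of order $|S|$, indexed by a set $B$ of monomials, and let
$H_j=(L(z_jff'))_{f,f'\in B}$. Then the multiplication matrices
$H_1H^{-1},\dots,H_qH^{-1}$ are simultaneously diagonalizable, and their joint
eigenvalues are the points of $S$.
\end{theo}

\begin{proof}
Since $\sum_{a\in\Gamma}e_a=1$, summing \eqref{e:key} over $a$ and using Lemma
\ref{l:grid} gives $L(f)=\sum_{a\in S}L(e_a)f(a)$ for $f\in\R[z]_{2d+1}$. So the
submatrix is $VWV^t$, where $V=(a^\alpha)_{|\alpha|\le d,\,a\in S}$ and
$W=\mathrm{diag}(L(e_a))_{a\in S}$ is positive definite. The columns of $V$ are
independent, because $e_a$ has degree at most $d$ and vanishes on $\Gamma$
except at $a$. Hence the rank is $|S|$. Let $V_B$ consist of the rows of $V$
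indexed by $B$, and let $Z_j=\mathrm{diag}(a_j)_{a\in S}$. Then $H=V_BWV_B^t$,
so $V_B$ is invertible, and $H_j=V_BZ_jWV_B^t$. Therefore
$H_jH^{-1}=V_BZ_jV_B^{-1}$.
\end{proof}

We close by following the argument on the instance for which the printed program
is infeasible.

\begin{ex}
For the data \eqref{e:ex} we have $M=1$, $\Gamma=\{0,1\}^2$ and $N^*=4$. The
solutions of \eqref{sys} are
\[
x=(1,0),\ u=3\lambda_1,\ \lambda_1\ge\lambda_2\ge1
\quad\text{and}\quad
x=(0,1),\ u=3\lambda_2,\ \lambda_2\ge\lambda_1\ge1.
\]
This set is neither finite nor compact. Let $L$ be feasible for \eqref{sdp} with
$N\ge4$. The constraint $1-x_1-x_2\ge0$ gives $-L(e_{11})\ge0$. The constraints
$u(1-x_1-x_2)=0$, $u\ge3\lambda_1$ and $\lambda_1\ge1$ give
$0=L(ue_{00})\ge3L(e_{00})$. Hence $L(e_{11})=L(e_{00})=0$, and the other two
masses are $L(e_{10})=\theta$ and $L(e_{01})=1-\theta$. At maximum rank
$0<\theta<1$, so $X=\{(1,0),(0,1)\}$. For $N\ge6$ and $B=\{1,x_1\}$, Theorem
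\ref{t:eig} gives
\[
H=\begin{pmatrix}1&\theta\\ \theta&\theta\end{pmatrix},\qquad
H_1H^{-1}=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad
H_2H^{-1}=\begin{pmatrix}1&-1\\0&0\end{pmatrix},
\]
and the joint eigenvalues are again $(1,0)$ and $(0,1)$.
\end{ex}

\section{Conclusions}\label{s:con}

Semidefinite programming finds all Pareto-optimal extreme points of a MOLP for
two elementary reasons: the vertices lie on a grid, and at each grid point the
certificates of Pareto-optimality are defined by linear constraints. Identity
\eqref{e:key} turns these facts into the corrected theorem of Blanco, Puerto and
Ben-Ali, with an explicit order and with no need to discretize or bound the
certificates. The gain is in the proof and not in running time. At order $N^*$
the program has more unknowns than the grid has points, so it is no faster than
testing those points one by one.

\end{document}
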